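\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\os}{\mathrm{os}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Critic Regularization Is One-Step RL\\ for Every Coefficient above a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline RL algorithms are often regularized in one of two ways. One-step RL improves the behavioral policy only once. Critic regularization, as in conservative Q-learning (CQL), keeps improving the policy but penalizes the values of its actions. \citet{eysenbach} proved that the two yield the same policy for a specially designed cross-entropy critic with a coefficient of exactly $1$. We show that neither restriction is needed. For a family of losses that contains both that critic and the squared loss of CQL, the actor and critic have a unique equilibrium. It coincides with one-step RL, in value and in policy, if and only if the coefficient is at least an explicit threshold. For CQL, the threshold is the largest amount by which an action in the data falls short of the behavioral value. Above the threshold, we prove that the connection for CQL survives approximation errors, with no concentrability coefficient. We also prove that stochastic-gradient CQL and one-step RL, run on the same samples, approach each other faster than $1/\sqrt{t}$.
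\end{abstract}

\section{Introduction}

An agent that learns from a fixed dataset cannot try out the actions it overrates, so offline reinforcement learning (RL) depends on regularization. \emph{One-step RL} \citep{brandfonbrener,peng} evaluates the policy that collected the data and takes a single regularized improvement step. \emph{Critic regularization} \citep{kumar} backs up the values of the learned policy, and adds a penalty that lowers the values of that policy's actions relative to those in the data. Only the second approach seems able to chain several improvements together.

\citet[Theorem~4.3]{eysenbach} found a case in which the two approaches agree. Their proof uses a cross-entropy critic designed for the purpose, whose regularized values carry an importance weight. When the coefficient $\lambda$ equals $1$, this weight cancels the learned policy out of the backup. The cancellation fails for other coefficients and for the squared loss. The analysis also assumes that training reaches an equilibrium, and it leaves out sampling and approximation errors. Their experiments nevertheless found that ordinary CQL often behaves like one-step RL.

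In this paper, we prove that the agreement holds on a whole half-line of coefficients and for many losses, including that of CQL. The key idea is \emph{indifference}. At an equilibrium, the actor mixes only between actions that the critic values equally. If the penalty is strong enough to keep every dataset action in use, then the critic is constant across actions. It then makes no difference which policy is used in the backup, and the critic learns the value of the behavioral policy.

Our main contribution is Theorem~\ref{thm:main}, which determines exactly when this happens. The table compares it with the earlier result. Here $Q^\beta$, $V^\beta$ and $A^\beta=Q^\beta-V^\beta$ belong to the behavioral policy $\beta$.
\begin{center}
\begin{tabular}{llll}
\hline
Critic & Earlier theorem & Theorem~\ref{thm:main} (sharp) & Policy\\
\hline
cross entropy & $\lambda=1$ & $\lambda\ge 1-\min Q^\beta/V^\beta$ & $\beta\,(1+A^\beta/(\lambda V^\beta))$\\
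squared loss (CQL) & not covered & $\lambda\ge\max(-A^\beta)$ & $\beta\,(1+A^\beta/\lambda)$\\
\hline
\end{tabular}
\end{center}
For CQL we then remove the remaining idealizations. Theorem~\ref{thm:approx} covers inexact actors and critics, however they are represented. Theorem~\ref{thm:sgd} proves that single-sample updates reach the equilibrium, and shows that the two \emph{training procedures} track each other.

\section{Related Work}

The closest work is that of \citet{eysenbach}. Besides their main theorem, their Appendix~B treats other coefficients by also mixing $\beta$ into the TD target, and remarks without proof that this variant extends to the squared loss. We leave the TD target unchanged. Lemma~\ref{lem:identity} below contains the identity in their main theorem as a special case.

A second line of work relates CQL to $\chi^2$ regularization. \citet[Theorem~3.5]{kumar} show that an actor which anticipates the critic's response solves an MDP with a $\chi^2$ penalty in the reward. That is a multi-step problem, and its solution generally differs from the equilibrium studied here. \citet{cheng} stress that the order of play matters for CQL. \citet{xu} solve the penalized MDP and derive sparse Q-learning from it by an approximation, and related in-sample equations arise from semi-gradient dual methods \citep{sikchi,kim}. For the squared loss, our Eq.~\ref{eq:value} is the sparse Q-learning equation with a rescaled coefficient. That equation is therefore not new; we show that it describes the CQL equilibrium exactly. \citet{belousov} connect the Pearson $\chi^2$ penalty to least-squares evaluation with advantage weighting, and note that nonnegativity constraints become inactive at high temperature. They regularize the policy update explicitly and do not study a penalized critic.

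Our proofs borrow several ideas. The threshold is an instance of exact penalization \citep{bertsekas}. Measuring errors under the stationary distribution follows \citet{tsitsiklis}. For the stochastic updates we use a smooth Lyapunov function, as in \citet{chen}, and the exponential drift argument of \citet{hajek}. The idea that nonsmooth stochastic approximation is shadowed by a smooth recursion on an active manifold appears in \citet{davis}. Here the manifold is the set of critics that ignore the action, and the smooth recursion is TD learning for $\beta$.

\section{Preliminaries}

We fix notation, describe the methods, and then say what it means for them to agree.

\subsection{Notation}

We consider a finite MDP with discount $\gamma\in(0,1)$, possibly stochastic dynamics $p(s'\mid s,a)$, and rewards $r(s,a)>0$. The data distribution is $p(s,a)=p(s)\beta(a\mid s)$, with $p(s)>0$ for all $s$. For a finite dataset, one may take the empirical MDP. As in \citet{eysenbach}, policies are supported on $\gA(s)=\{a:\beta(a\mid s)>0\}$, and all maxima over actions range over this set.

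For a policy $\pi$ we write $w=\pi/\beta$. The symbols $\E_\pi$ and $\E_\beta$ average over the action at a fixed state, while $\E_p$ averages over the data. We set $(PV)(s,a)=\sum_{s'}p(s'\mid s,a)V(s')$ and $P^\beta V=\E_\beta[PV]$. Thus
\[
Q^\beta=r+\gamma PV^\beta,\qquad V^\beta=\E_\beta[Q^\beta],\qquad A^\beta=Q^\beta-V^\beta .
\]
Finally, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$.

\subsection{A Family of Regularized Methods}

\paragraph{Critic regularization.}
The critic takes values in $I=\mathbb{R}$ or $I=(0,\infty)$. Given $\lambda>0$, a policy $\pi$ and targets $y$, it minimizes
\begin{equation}
\gL(Q;\pi,y)=\E_p\big[\ell(Q,y)\big]+\lambda\,\E_p\big[\E_\pi[g(Q)]-\E_\beta[g(Q)]\big]. \label{eq:loss}
\end{equation}
The targets are the usual multi-step ones, $y^{\pi,Q}=r+\gamma P\,\E_\pi[Q]$. We allow any Bregman loss $\ell$ and increasing penalty $g$ with
\[
\partial_q\ell(q,y)=h(q)(q-y),\qquad g'(q)=h(q)\kappa(q),
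\]
where $h$ and $\kappa$ are continuous and positive on $I$, and
\begin{equation}
\kappa\text{ is nondecreasing on } I,\qquad \kappa(q)/q\text{ is nonincreasing on }(0,\infty). \label{eq:kappa}
\end{equation}
Because $\partial_q\ell$ is affine in $y$, unbiased single-sample targets give the same minimizer. Two members of this family matter most.
\begin{itemize}
\item \emph{CQL} \citep{kumar} has $I=\mathbb{R}$, $\ell=\frac12(q-y)^2$ and $g(q)=q$. Here $\kappa\equiv1$.
\item \emph{Classifier actor critic} \citep{eysenbach} has $I=(0,\infty)$, $\ell=(y+1)\log(q+1)-y\log q$ and $g(q)=\log(q+1)$. Here $h(q)=1/(q(q+1))$ and $\kappa(q)=q$.
\end{itemize}
The family also contains $\kappa(q)=q^\theta$ on $(0,\infty)$ for all $\theta\in[0,1]$, with any $h$.

\paragraph{One-step RL.}
The matching one-step method evaluates $\beta$ and then solves, at each state,
\begin{equation}
\pi^\os_\lambda=\argmax_\pi\ \E_\pi[Q^\beta]-\tfrac12\lambda\kappa(V^\beta)\,\chi^2(\pi\,\|\,\beta),
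\qquad \chi^2(\pi\,\|\,\beta)=\E_\beta[(w-1)^2]. \label{eq:onestep}
\end{equation}

\subsection{What should be compared?}

Actor-critic implementations hold the critic fixed when updating the actor. They hold the actor and the targets fixed when updating the critic. We therefore call $(\pi,Q)$ an \emph{equilibrium} if
\begin{enumerate}
\item[(C)] $Q$ minimizes $\gL(\,\cdot\,;\pi,y^{\pi,Q})$, and
\item[(A)] at every state, $\pi$ is supported on $\argmax_a Q(s,a)$.
\end{enumerate}
Condition (A) is the same whether the actor maximizes $\E_\pi[Q]$ or $\E_\pi[\log Q]$. We ask when an equilibrium has the value $V^\beta$ and the policy $\pi^\os_\lambda$.

\section{A Sharp Connection between One-Step RL and Critic Regularization}

We first analyze the critic for an arbitrary actor, then solve for the equilibrium, and then derive the main result. The proofs are in Appendix~\ref{app:proofs}.

The first lemma measures how far the regularized critic is from evaluating $\beta$.

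\begin{lemma}\label{lem:identity}
Let $\pi$ be any policy and let $Q$ satisfy (C). Define $\rho=\E_\pi[Q-\lambda\kappa(Q)]-\E_\beta[Q-\lambda\kappa(Q)]$. Then
\[
Q+\lambda\kappa(Q)(w-1)=Q^\beta+\gamma P(\mathrm{Id}-\gamma P^\beta)^{-1}\rho .
\]
\end{lemma}

The remainder $\rho$ vanishes if $\kappa(q)=q$ and $\lambda=1$. The lemma then reads $Q=Q^\beta\beta/\pi$, and taking logarithms gives Theorem~4.3 of \citet{eysenbach}. But $\rho$ also vanishes, for any loss and coefficient, if $Q$ does not depend on the action. The next lemma lets us decide when the actor brings this about.

\begin{lemma}\label{lem:equilibrium}
For every $\lambda>0$ there is exactly one equilibrium $(\pi_\lambda,Q_\lambda)$. Its value $V_\lambda=\max_aQ_\lambda$ is the unique positive solution of
\begin{equation}
\E_\beta\big[\max\{r+\gamma PV-V,\ -\lambda\kappa(V)\}\big]=0\quad\text{at every state}, \label{eq:value}
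\end{equation}
and its policy is
\begin{equation}
\pi_\lambda=\beta\left(1+\frac{r+\gamma PV_\lambda-V_\lambda}{\lambda\kappa(V_\lambda)}\right)_+ . \label{eq:policy}
\end{equation}
\end{lemma}

\begin{proof}[Proof sketch]
The critic's first-order condition is $y=Q+\lambda\kappa(Q)(w-1)$. On the support of the actor we have $Q=V$, so this condition determines $w$. Requiring $\E_\beta[w]=1$ gives Eq.~\ref{eq:value}, which is the fixed-point equation of a contraction.
\end{proof}

Eq.~\ref{eq:value} is the Bellman equation of the \emph{behavioral} policy, except that very negative TD errors are clipped. Any multi-step effect must come from this clipping. This leads to our main result.

\begin{theorem}\label{thm:main}
Take any loss and penalty satisfying Eq.~\ref{eq:kappa}, let $\lambda>0$, and define
\[
\lambda^*=\max_{s,a}\frac{V^\beta(s)-Q^\beta(s,a)}{\kappa(V^\beta(s))}.
\]
\begin{enumerate}
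\item[(i)] If $\lambda\ge\lambda^*$, then critic regularization coincides with one-step RL. For all $s$ and $a$,
\[
Q_\lambda(s,a)=V^\beta(s),\qquad
\pi_\lambda(a\mid s)=\pi_\lambda^\os(a\mid s)=\beta(a\mid s)\left(1+\frac{A^\beta(s,a)}{\lambda\kappa(V^\beta(s))}\right),
\]
and the multi-step targets $y^{\pi_\lambda,Q_\lambda}$ equal $Q^\beta$.
\item[(ii)] If $\lambda<\lambda^*$, then $V_\lambda\ge V^\beta$, with strict inequality at every state that has an action with $A^\beta<-\lambda\kappa(V^\beta)$. Moreover, $\pi_\lambda$ gives probability zero to some action in the data.
\item[(iii)] The threshold is also sharp for the policies alone. Any MDP and behavioral policy can be extended by two states, without changing $\lambda^*$, so that $\pi_\lambda\ne\pi^\os_{\lambda'}$ for all $0<\lambda<\lambda^*$ and all $\lambda'>0$.
\end{enumerate}
\end{theorem}

For classifier actor critic, $\lambda^*=1-\min Q^\beta/V^\beta<1$. The coefficient $1$ is thus an interior point of the range of equivalence in every MDP. At $\lambda=1$ the policy is $\beta Q^\beta/V^\beta$. This is the maximizer of $\E_\pi[\log Q^\beta+\log\beta-\log\pi]$, so we recover the one-step policy of \citet{eysenbach}.

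For CQL, $\lambda^*=\max(-A^\beta)\le(\max r-\min r)/(1-\gamma)$. The threshold can be computed by evaluating $\beta$, before CQL is run. Note that above the threshold the policy cannot be read off the critic, since all actions tie. It is the one mixture against which the tied critic is optimal.

\paragraph{Limitations.}
The theorem is about equilibria. It does not say that the two actor objectives agree at every policy, and it does not apply to an actor that differentiates through the critic's response (see Sec.~\ref{sec:stitch}). The two extensions below are proved only for the squared loss. The first assumes small errors and does not show that a neural network attains them. The second is tabular, uses a greedy actor, and gives asymptotic rates.

\subsection{Extensions of the Analysis}

We extend the result for CQL ($\kappa\equiv1$) in two ways.

\emph{First}, we allow errors. For any $Q$ and $\pi$, define the critic residual and the actor gap by
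\[
\xi=Q-y^{\pi,Q}+\lambda(w-1),\qquad \zeta=\max_aQ-\E_\pi[Q].
\]
By completing the square, $\frac12\E_p[\xi^2]$ is the excess of $\gL(Q;\pi,y^{\pi,Q})$ over its unrestricted minimum with the targets held fixed. So $\xi$ collects the critic's approximation, sampling and optimization errors. A softmax actor $\pi\propto e^{Q/\tau}$ has $\zeta\le\tau\log|\gA(s)|$.

\begin{theorem}\label{thm:approx}
Let $\lambda>\lambda^*$ and $m=(\lambda-\lambda^*)/2$, and assume that $p(s)$ is stationary for $P^\beta$. Let $Q$ and $\pi$ be arbitrary, put $V=\E_\pi[Q]$, and let $B\ge0$ satisfy $V\le V^\beta+B$. With $\varepsilon=\E_p|\xi|+\frac{\lambda}{m}\E_p[\zeta]$,
\[
\E_p|V-V^\beta|\le\frac{e^{B/m}+2}{1-\gamma}\,\varepsilon,
\qquad
\E_p\big[\mathrm{TV}(\pi,\pi_\lambda^\os)\big]\le\frac{e^{B/m}+3}{\lambda(1-\gamma)}\,\varepsilon .
\]
\end{theorem}

Error bounds for multi-step methods typically involve concentrability coefficients \citep{munos}. These bounds have none, and they do not depend on the number of states or on how small $\beta$ can be. The factor $e^{B/m}$ is at most $e$ once $\lambda\ge\lambda^*+2B$. In general, exponential dependence on $B/m$ cannot be avoided in the value bound (Sec.~\ref{sec:exp}).

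\emph{Second}, we compare training procedures. Let $(s_t,a_t,s_t')$, $t\ge1$, be independent transitions drawn from the data, and let $\eta_t=t^{-\omega}$ with $\omega\in(\frac12,1)$. Let $b_t(s)$ be the greedy action of $Q_t$ at $s$, with ties broken in a fixed order. A stochastic gradient step on Eq.~\ref{eq:loss} with this actor is
\begin{equation}
Q_{t+1}=Q_t+\eta_tJ_t,\qquad J_t=(\delta_t+\lambda)\one_{(s_t,a_t)}-\lambda\one_{(s_t,b_t(s_t))}, \label{eq:sgd}
\end{equation}
where $\delta_t=r(s_t,a_t)+\gamma\max_aQ_t(s_t',a)-Q_t(s_t,a_t)$ and $\one_x$ is a coordinate vector. On the same samples, one-step RL evaluates $\beta$ by TD learning:
\[
U_{t+1}=U_t+\frac{\eta_t}{|\gA(s_t)|}\,\delta^U_t\,\one_{s_t},\qquad \delta_t^U=r(s_t,a_t)+\gamma U_t(s_t')-U_t(s_t).
\]
Let $n_T(s)$ count the visits to $s$ up to time $T$. CQL outputs its average greedy action, and one-step RL outputs advantage-weighted counts:
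\[
\hat\pi_T(a\mid s)=\frac{1}{n_T(s)}\sum_{t\le T:\,s_t=s}\one\{b_t(s)=a\},
\qquad
\hat\pi^\os_T(a\mid s)=c_T(s)+\frac{1}{n_T(s)}\sum_{t\le T:\,s_t=s}\one\{a_t=a\}\Big(1+\frac{\delta_t^U}{\lambda}\Big).
\]
The constant $c_T(s)$ is chosen so that the entries sum to one.

\begin{theorem}\label{thm:sgd}
For any fixed initial tables $Q_1$ and $U_1$, the following hold almost surely.
\begin{enumerate}
\item[(i)] For every $\lambda>0$, $Q_t\to Q_\lambda$ and $\hat\pi_t\to\pi_\lambda$.
\item[(ii)] If $\lambda>\lambda^*$, then, with an implied constant that may depend on the sample path,
\[
\max_{s,a}|Q_t(s,a)-U_t(s)|+\max_{s,a}|\hat\pi_t(a\mid s)-\hat\pi^\os_t(a\mid s)|=O(t^{-\omega}\log t).
\]
\end{enumerate}
\end{theorem}

Since $\omega>\frac12$, the difference in (ii) is $o(t^{-1/2})$. The two algorithms share not only their limit but also their statistical fluctuations around it.

\section{Worked Examples}

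We solve two small problems for CQL by hand. The first illustrates the threshold, and the second examines the constant in Theorem~\ref{thm:approx}.

\subsection{When does CQL look more than one step ahead?}\label{sec:stitch}

Fix $0<d<1$ and $0<c<\gamma d$. An absorbing state $z$ pays $1$ per step, so its value is $v=1/(1-\gamma)$. State $s_1$ has two actions that lead to $z$ and pay $1\pm d$. At state $s_0$, a direct action pays $1$ and leads to $z$, while a detour pays $1-c$ and leads to $s_1$. The policy $\beta$ is uniform. The detour is optimal, but it has the lower $Q^\beta$.

Here $\lambda^*=d$, and Eq.~\ref{eq:value} gives $V_\lambda(s_1)=v+(d-\lambda)_+$. The probability of the detour, before clipping to $[0,1]$, is
\[
\frac12+\frac{\gamma(d-\lambda)_+-c}{4\lambda}\quad\text{for CQL},\qquad \frac12-\frac{c}{4\lambda}\quad\text{for one-step RL}.
\]
The two agree for $\lambda\ge d$, and CQL prefers the detour only when $\lambda<d-c/\gamma$.

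An actor that anticipates the critic behaves differently. It solves the MDP with reward penalty $\lambda\chi^2(\pi\|\beta)$, in which $s_1$ has value $v+d^2/(4\lambda)$ for $\lambda\ge d/2$. If $c<\gamma d/4$, this actor prefers the detour even at $\lambda=d$.

\subsection{Is the exponential factor necessary?}\label{sec:exp}

Take states $0,\dots,n$, reward $1$, $\gamma=2^{-1/n}$, and two equally likely actions. One action resets to $0$. The other moves from $k$ to $k+1$, and from $n$ to $0$. Then $\lambda^*=0$, $m=\lambda/2$, and the stationary distribution has $p(n)\le2^{-n}$.

Let $(\pi,Q)$ be the equilibrium after a bonus $4n\lambda$ is added to the reward at state $n$, and let $y'$ be its targets. Viewed in the original MDP, this pair has $\zeta=0$ and $\xi=4n\lambda\,\one\{s=n\}$. Hence $\varepsilon\le4n\lambda2^{-n}$.

Put $D=V-V^\beta$, where $V^\beta$ refers to the original rewards. By Theorem~\ref{thm:main}, $D\ge0$, so $D(n)=4n\lambda+\gamma D(0)\ge4n\lambda$. Eq.~\ref{eq:policy} and $w\le2$ give $y'-V\le\lambda$, so $D(k)\ge\gamma D(k+1)-\lambda$ for $k<n$. Thus $D\ge4n\lambda\gamma^n-n\lambda=n\lambda$ everywhere.

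In the other direction, Eq.~\ref{eq:value} gives $V\le\max_ay'$, so $V$ is at most the optimal value with the bonus. Visits to state $n$ are at least $n+1$ steps apart, so $D\le4n\lambda/(1-\gamma^{n+1})\le8n\lambda$. We may therefore take $B/m=16n$. Since $1-\gamma\ge1/(2n)$,
\[
\frac{(1-\gamma)\,\E_p|V-V^\beta|}{\varepsilon}\ge\frac{2^n}{8n},
\]
which is exponential in $B/m$.

\section{Conclusion}

We determined exactly when critic regularization reduces to one-step RL at equilibrium. The reduction needs neither a special loss nor a special coefficient. It holds for as long as the penalty keeps every dataset action in use, and multi-step improvement begins only when the actor drops one. For CQL, the reduction is stable under errors and can be seen along individual training runs. Extending the last statement to a separately trained actor remains open.

\appendix
\section*{Appendices}

Appendix~\ref{app:proofs} proves the main result. Appendices~\ref{app:approx} and~\ref{app:sgd} prove the two extensions.

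\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:identity}}

\begin{proof}
The loss in Eq.~\ref{eq:loss} is a sum over state-action pairs. Its derivative in the entry $q=Q(s,a)$ is
\begin{equation}
p(s,a)\,h(q)\,\big(F_w(q)-y\big),\qquad\text{where }F_w(q)=q+\lambda(w-1)\kappa(q). \label{eq:derivative}
\end{equation}
Since $I$ is open, (C) implies $F_w(Q)=y$, where $y=r+\gamma PV$ and $V=\E_\pi[Q]$. Averaging under $\beta$ gives
\[
\E_\beta[r]+\gamma P^\beta V=\E_\beta[Q]+\lambda\big(\E_\pi[\kappa(Q)]-\E_\beta[\kappa(Q)]\big)=V-\rho .
\]
Hence $V=V^\beta+(\mathrm{Id}-\gamma P^\beta)^{-1}\rho$. Substituting into $F_w(Q)=r+\gamma PV$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equilibrium}}

\begin{proof}
We show that the critic's first-order condition is sufficient, solve Eq.~\ref{eq:value}, and then match its solution with the equilibria.

\textbf{Step 1: the first-order condition is sufficient.} For every $w\ge0$,
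\begin{equation}
F_w(q)>0\ \text{ and }\ q'>q\quad\Longrightarrow\quad F_w(q')>F_w(q). \label{eq:crossing}
\end{equation}
For $w\ge1$ this holds because $\kappa$ is nondecreasing. For $w<1$, the condition $F_w(q)>0$ forces $q>0$. Then $F_w(q)=q\,[1-\lambda(1-w)\kappa(q)/q]$, and the bracket is positive and nondecreasing by Eq.~\ref{eq:kappa}.

So for $y>0$ the equation $F_w(q)=y$ has at most one solution, and $F_w-y$ is negative to its left and positive to its right. By Eq.~\ref{eq:derivative}, such a solution is the global minimizer in that entry.

\textbf{Step 2: Eq.~\ref{eq:value} has one positive solution.} Fix a state. For a positive vector $y$ indexed by actions and $v>0$, let
\[
H(y,v)=\E_\beta\big[\max\{y-v,\,-\lambda\kappa(v)\}\big].
\]
This is continuous and nonincreasing in $v$, and $H(y,\min y)\ge0\ge H(y,\max y)$. It therefore has a zero. At a zero $v$, some action has $y(a)\ge v$, and the term of that action is strictly smaller at every $v'>v$. So the zero is unique. Call it $M(y)$. The function $H(y,\cdot)$ is positive below $M(y)$ and negative above it.

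Since $H$ is nondecreasing in $y$, so is $M$. For a constant $c\ge0$, monotonicity of $\kappa$ gives $H(y+c,M(y)+c)\le0$, so $M(y+c)\le M(y)+c$. Together these facts give $|M(y)-M(y')|\le\|y-y'\|_\infty$.

Applying $M$ at every state, $\gT V=M(r+\gamma PV)$ is a monotone $\gamma$-contraction on the nonnegative functions, and its values are positive. Its unique fixed point is the unique positive solution of Eq.~\ref{eq:value}.

\textbf{Step 3: every equilibrium has the stated form.} Let $(\pi,Q)$ be an equilibrium. Put $V=\max_aQ=\E_\pi[Q]$ and $y=r+\gamma PV$, so that $F_w(Q)=y$. Every state has an action with $w\le1$, and for that action $y=F_w(Q)\le Q\le V$. Hence $\min V\ge\min r+\gamma\min V$, so $V$ and $y$ are positive.

If $w>0$, then $Q=V$ by (A), and so $w=1+(y-V)/(\lambda\kappa(V))$. If $w=0$, then $Q\le V$ and Eq.~\ref{eq:crossing} give $y=F_0(Q)\le F_0(V)=V-\lambda\kappa(V)$. In both cases
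\[
w=\Big(1+\frac{y-V}{\lambda\kappa(V)}\Big)_+,\qquad\text{that is,}\qquad \lambda\kappa(V)(w-1)=\max\{y-V,\,-\lambda\kappa(V)\}.
\]
Averaging under $\beta$ gives Eq.~\ref{eq:value}. Thus $V$ is determined by Step~2, $\pi$ by Eq.~\ref{eq:policy}, and $Q$ by Step~1.

\textbf{Step 4: an equilibrium exists.} Let $V$ be the solution from Step~2 and let $y=r+\gamma PV$. By Eq.~\ref{eq:value}, Eq.~\ref{eq:policy} defines a policy $\pi$. Where $w>0$, set $Q=V$. Where $w=0$, we have $y<V$ and $F_0(y)<y\le F_0(V)$, so we can choose $Q\in(y,V]$ with $F_0(Q)=y$. Then (A) holds, $\E_\pi[Q]=V$, and $F_w(Q)=y$ in every entry. Step~1 gives (C).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $k=\lambda\kappa(V^\beta)$. Since $\E_\beta[A^\beta]=0$, at each state we have
\begin{equation}
H(Q^\beta,V^\beta)=\E_\beta[\max\{A^\beta,-k\}]=\E_\beta\big[(-A^\beta-k)_+\big]. \label{eq:clip}
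\end{equation}

(i) If $\lambda\ge\lambda^*$, Eq.~\ref{eq:clip} vanishes at every state, so $V_\lambda=V^\beta$ and the targets are $Q^\beta$. Eq.~\ref{eq:policy} gives $w=1+A^\beta/k\ge0$. Then $F_w(V^\beta)=Q^\beta$ in every entry, so $Q_\lambda=V^\beta$ by Step~1 above. For a general policy with ratio $w'$, the objective in Eq.~\ref{eq:onestep} equals
\[
V^\beta+\frac{\E_\beta[(A^\beta)^2]}{2k}-\frac k2\,\E_\beta\Big[\big(w'-1-A^\beta/k\big)^2\Big].
\]
Its unique maximizer is $w'=w$.

(ii) By Eq.~\ref{eq:clip}, $\gT V^\beta\ge V^\beta$, with strict inequality wherever some action has $A^\beta<-k$. By monotonicity, $V_\lambda=\lim_j\gT^jV^\beta\ge\gT V^\beta$. If $\pi_\lambda$ had full support, nothing would be clipped in Eq.~\ref{eq:value}. That equation would then give $V_\lambda=V^\beta$, a contradiction.

(iii) Let $\bar s$ attain the maximum that defines $\lambda^*$. Add an absorbing state $z$ with one action and reward $(1-\gamma)V^\beta(\bar s)$. Add a state $s_0$ with two actions of reward $1$, equally likely under $\beta$, which lead to $\bar s$ and to $z$. Give both states positive data probability. All new advantages are zero, so $\lambda^*$ is unchanged and $\pi^\os_{\lambda'}$ is uniform at $s_0$ for every $\lambda'$.

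For $\lambda<\lambda^*$, part (ii) gives $V_\lambda(\bar s)>V^\beta(\bar s)=V_\lambda(z)$. The two targets at $s_0$ therefore differ, and by Eq.~\ref{eq:policy} the policy $\pi_\lambda$ is not uniform there.
\end{proof}

\section{Regularization with Inexact Actors and Critics}\label{app:approx}

The idea is that an exponential change of variables turns the clipped Bellman equation into a linear inequality that involves only $P^\beta$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Let $D=V-V^\beta$ and $G=\max_aQ-Q\ge0$, so that $\E_\beta[wG]=\zeta$. Let $w^\os=\pi^\os_\lambda/\beta$. By Theorem~\ref{thm:main}, $\lambda w^\os=\lambda+A^\beta\ge2m$. Put $\epsilon(s)=\E_\beta|\xi|+\frac\lambda m\zeta(s)$, so that $\E_p[\epsilon]=\varepsilon$. Note that $\lambda/m\ge2$.

\textbf{Step 1: an approximate clipped equation.} Substitute $Q=V+\zeta-G$ and $y^{\pi,Q}=V^\beta+\lambda(w^\os-1)+\gamma PD$ into the definition of $\xi$. This gives
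\begin{equation}
\gamma PD-D=\lambda(w-w^\os)-\xi+\zeta-G. \label{eq:error}
\end{equation}
We claim that, in every entry,
\[
\max\{\gamma PD-D,\,-m\}\ge\lambda(w-w^\os)-|\xi|-\tfrac\lambda m\,wG .
\]
If $\lambda w\ge m$, then $G\le\frac\lambda mwG$ and the claim follows from Eq.~\ref{eq:error}. If $\lambda w<m$, then $\lambda(w-w^\os)<-m$ and the claim is immediate. Averaging under $\beta$,
\begin{equation}
\E_\beta\big[\max\{\gamma PD-D,\,-m\}\big]\ge-\epsilon . \label{eq:approxclip}
\end{equation}

\textbf{Step 2: the upper bound on $D$.} Let $\varphi(x)=m(e^{x/m}-1)$. From $e^u-1\ge\max\{u,-1\}$ we obtain
\[
\varphi(x')-\varphi(x)\ge e^{x/m}\max\{x'-x,\,-m\}.
\]
Take $x=D$ and $x'=\gamma PD$, and average under $\beta$. Eq.~\ref{eq:approxclip} and $D\le B$ give $\varphi(D)\le\E_\beta[\varphi(\gamma PD)]+e^{B/m}\epsilon$. Since $\varphi$ is convex and $\varphi(0)=0$, we have $\varphi(\gamma PD)\le\gamma P\varphi(D)$. Hence
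\[
\varphi(D)\le\gamma P^\beta\varphi(D)+e^{B/m}\epsilon .
\]
By stationarity and $\varphi(x)\ge x$, it follows that $(1-\gamma)\E_p[D]\le e^{B/m}\varepsilon$.

\textbf{Step 3: the lower bound on $D$.} Averaging Eq.~\ref{eq:error} under $\beta$ gives
\begin{equation}
D=\gamma P^\beta D+\E_\beta[\xi]-\zeta+\E_\beta[G]. \label{eq:avg}
\end{equation}
So $D_-\le\gamma P^\beta D_-+\epsilon$, and stationarity gives $(1-\gamma)\E_p[D_-]\le\varepsilon$. Since $|D|=D+2D_-$, the first bound follows.

\textbf{Step 4: the policy.} Eq.~\ref{eq:avg} and stationarity give $\E_p[G]\le(1-\gamma)\E_p|D|+\varepsilon$. Then Eq.~\ref{eq:error} gives
\[
\lambda\,\E_p|w-w^\os|\le(1+\gamma)\E_p|D|+\varepsilon+\E_p[G]\le2\,\E_p|D|+2\varepsilon .
\]
Since $\mathrm{TV}(\pi,\pi^\os_\lambda)=\frac12\E_\beta|w-w^\os|$, the second bound follows from the first.
\end{proof}

\section{Regularization with Stochastic Updates}\label{app:sgd}

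We use two standard facts. Below, $\E_t$ is the expectation given the samples before time $t$.
\begin{itemize}
\item For $u\ge2$, the function $\Phi(x)=\frac12\|x\|_u^2$ satisfies $\Phi(x+z)\le\Phi(x)+\langle\nabla\Phi(x),z\rangle+(u-1)\Phi(z)$ \citep[Example~5.11]{beck}.
\item Suppose that nonnegative adapted processes satisfy $\E_t[Y_{t+1}]\le(1+\alpha_t)Y_t+\alpha_t-Y_t'$, where $\alpha_t\ge0$ is deterministic and summable. Then, almost surely, $Y_t$ converges and $\sum_tY'_t<\infty$ \citep{robbins}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $N$ be the number of state-action pairs, $p_{\min}=\min p(s,a)$, and $\Delta_t=Q_t-Q_\lambda$. The equilibrium satisfies
\begin{equation}
p(s,a)\,(r+\gamma PV_\lambda-Q_\lambda+\lambda)(s,a)=\lambda\,p(s)\,\pi_\lambda(a\mid s). \label{eq:balance}
\end{equation}
Hence $\E_t[J_t]=R_t-S_t$, where
\begin{align*}
R_t(s,a)&=p(s,a)\big[\gamma P(\textstyle\max_{a'}Q_t-V_\lambda)-\Delta_t\big](s,a),\\
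S_t(s,a)&=\lambda\,p(s)\big[\one\{a=b_t(s)\}-\pi_\lambda(a\mid s)\big].
\end{align*}
Steps 1 and 2 prove (i), and Steps 3--5 prove (ii).

\textbf{Step 1: the critic converges.} Let $\mu=(1-\gamma)p_{\min}$. Then $\|\Delta_t+R_t\|_\infty\le(1-\mu)\|\Delta_t\|_\infty$. Choose $u\ge2$ with $N^{1/u}(1-\mu)\le1-\mu/2$. For $x\ne0$, the gradient of $\Phi$ has entries $\|x\|_u^{2-u}\,\mathrm{sign}(x_i)|x_i|^{u-1}$. By H\"older's inequality,
\[
\langle\nabla\Phi(\Delta_t),R_t\rangle\le\|\Delta_t\|_u\|\Delta_t+R_t\|_u-\|\Delta_t\|_u^2\le-\mu\,\Phi(\Delta_t).
\]
If $\pi_\lambda(a\mid s)>0$, then $a$ maximizes $Q_\lambda(s,\cdot)$, while $b_t(s)$ maximizes $Q_t(s,\cdot)$. So $\Delta_t(s,b_t(s))\ge\Delta_t(s,a)$. The entries of $\nabla\Phi(x)$ are ordered like those of $x$, and therefore $\langle\nabla\Phi(\Delta_t),S_t\rangle\ge0$.

Since $\|J_t\|_u$ is at most a constant times $1+\|\Delta_t\|_u$, the first fact gives, for some constant $C$,
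\[
\E_t[\Phi(\Delta_{t+1})]\le(1+C\eta_t^2)\Phi(\Delta_t)+C\eta_t^2-\mu\eta_t\Phi(\Delta_t).
\]
By the second fact, $\Phi(\Delta_t)$ converges and $\sum_t\eta_t\Phi(\Delta_t)<\infty$. As $\sum_t\eta_t=\infty$, we get $\Delta_t\to0$ almost surely.

\textbf{Step 2: the average actor converges.} Since $\Delta_t$ is bounded, summation by parts gives
\[
\sum_{t\le T}J_t=\sum_{t\le T}\frac{\Delta_{t+1}-\Delta_t}{\eta_t}=O(1/\eta_T)=o(T).
\]
On the other hand, Eq.~\ref{eq:sgd} gives
\begin{equation}
\sum_{t\le T}J_t(s,a)=\sum_{t\le T}\one\{(s_t,a_t)=(s,a)\}(\delta_t+\lambda)-\lambda\,n_T(s)\,\hat\pi_T(a\mid s). \label{eq:counts}
\end{equation}
By Step~1, $\delta_t=r(s_t,a_t)+\gamma V_\lambda(s_t')-Q_\lambda(s_t,a_t)+o(1)$. By the strong law of large numbers and Eq.~\ref{eq:balance}, the sum on the right is $T\lambda p(s)\pi_\lambda(a\mid s)+o(T)$. Since $n_T(s)/T\to p(s)$, we obtain $\hat\pi_T\to\pi_\lambda$.

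\textbf{Step 3: the critic becomes flat across actions.} From now on $\lambda>\lambda^*$. By Theorem~\ref{thm:main}, $Q_\lambda=V^\beta$ and $\pi_{\min}=\min\pi_\lambda(a\mid s)>0$. Let $\Pi$ be the orthogonal projection that subtracts, at each state, the unweighted mean over $\gA(s)$. Put $X_t=\Pi Q_t=\Pi\Delta_t$. Then $|\langle X_t,R_t\rangle|\le2\|\Delta_t\|_\infty\|X_t\|_\infty$, and
\[
\langle X_t,S_t\rangle=\lambda\sum_{s,a}p(s)\pi_\lambda(a\mid s)\big(\max_{a'}X_t(s,a')-X_t(s,a)\big)\ge\lambda p_{\min}\pi_{\min}\|X_t\|_\infty .
\]
The inequality holds because the range of a mean-zero vector is at least its sup norm.

Set $\epsilon_0=\lambda p_{\min}\pi_{\min}/4$ and $c=2\epsilon_0/(3\sqrt N)$, and consider the event $\|\Delta_t\|_\infty\le\epsilon_0$. On it,
\[
\E_t\langle X_t,J_t\rangle\le-2\epsilon_0\|X_t\|_\infty\le-3c\|X_t\|_2,
\]
and both $\|J_t\|_2$ and $\|X_{t+1}\|_2$ are at most a deterministic constant $K$. For $X_t\neq0$, concavity of the square root gives
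\[
\|X_{t+1}\|_2\le\|X_t\|_2+\eta_t\frac{\langle X_t,J_t\rangle}{\|X_t\|_2}+\frac{\eta_t^2K^2}{2\|X_t\|_2}.
\]
Let $Z_t=\|X_t\|_2/\eta_t$. Since $\omega<1$, there is a deterministic $t_0$ with $K(\eta_{t+1}^{-1}-\eta_t^{-1})\le c$ for $t\ge t_0$. For such $t$, on the same event,
\[
|Z_{t+1}-Z_t|\le K+c,\qquad\text{and}\qquad \E_t[Z_{t+1}-Z_t]\le-c\ \text{ whenever }Z_t\ge K^2/(2c).
\]
Choose $\theta>0$ with $\theta(K+c)\le1$ and $\theta(K+c)^2\le c/2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get, for a constant $C'$,
\[
\E_t[e^{\theta Z_{t+1}}]\le(1-\theta c/2)\,e^{\theta Z_t}+C' .
\]

For $n\ge t_0$, let $\Omega_{n,t}$ be the event that $\|\Delta_k\|_\infty\le\epsilon_0$ for all $n\le k\le t$. These events decrease in $t$, and each is determined by the samples before time $t$. Iterating the last inequality therefore shows that $\sup_{t\ge n}\E[e^{\theta Z_t};\Omega_{n,t}]<\infty$. By Markov's inequality and the Borel--Cantelli lemma, almost surely on $\bigcap_t\Omega_{n,t}$ we have $Z_t\le(2/\theta)\log t$ for all large $t$. By Step~1, almost every path lies in this intersection for some $n$. Hence
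\begin{equation}
\|X_t\|_2=O(\eta_t\log t)\quad\text{almost surely}. \label{eq:flat}
\end{equation}

\textbf{Step 4: the mean of the critic tracks TD learning.} Let $\bar Q_t(s)$ be the unweighted mean of $Q_t(s,\cdot)$. Put $d_t=\bar Q_t-U_t$ and $\eta_t'=\eta_t/|\gA(s_t)|\le1$. The two penalty terms in Eq.~\ref{eq:sgd} cancel in the mean. So only the entry $s_t$ of $d_t$ changes, and
\[
d_{t+1}(s_t)=(1-\eta'_t)\,d_t(s_t)+\eta_t'\big(\gamma d_t(s_t')+\nu_t\big),\qquad|\nu_t|\le2\|X_t\|_\infty .
\]
The sequence $d_t$ is bounded, because $Q_t$ converges and $\|U_t\|_\infty\le\max\{\|U_1\|_\infty,\max r/(1-\gamma)\}$.

Fix $n$ and let $L_n=\sup_{t\ge n}|\nu_t|/(1-\gamma)$, which is $O(\eta_n\log n)$ by Eq.~\ref{eq:flat}. For $t\ge n$, the vector $x_t=(|d_t|-L_n)_+$ satisfies
\[
x_{t+1}(s_t)\le(1-\eta_t')\,x_t(s_t)+\eta_t'\gamma\|x_t\|_\infty .
\]
Thus $\|x_t\|_\infty$ is nonincreasing. Call an interval of times \emph{good} if the steps $\eta'_t$ taken at each state sum to at least $1$ over it. On a good interval, the product of the factors $1-\eta_t'$ at each state is at most $1/e$. So over that interval $\|x_t\|_\infty$ is multiplied by at most $\gamma+(1-\gamma)/e<1$.

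The interval $[n,2n)$ contains $\lfloor n/l_n\rfloor$ consecutive blocks of length $l_n=\lceil2N(2n)^\omega/p_{\min}\rceil$. A block is good if every state occurs in it at least $p_{\min}l_n/2$ times. By Hoeffding's inequality, the probability that some block is not good is at most $nN\exp(-p_{\min}^2l_n/2)$, which is summable in $n$. So almost surely, for all large $n$ and all $t\ge2n$,
\[
\|d_t\|_\infty\le L_n+O\big(\exp(-c'n^{1-\omega})\big)
\]
for a constant $c'>0$. Taking $n=\lfloor t/2\rfloor$ and using Eq.~\ref{eq:flat} gives $\max_{s,a}|Q_t(s,a)-U_t(s)|=O(\eta_t\log t)$.

\textbf{Step 5: the policies track each other.} Both $\hat\pi^\os_T$ and $\hat\pi_T$ sum to one at each state, so $\Pi$ fixes their difference. Also, $\Pi$ removes the constant $c_T(s)$. Applying $\Pi$ to Eq.~\ref{eq:counts} therefore gives
\[
\lambda\,n_T\,(\hat\pi_T^\os-\hat\pi_T)=\sum_{t\le T}\frac{X_{t+1}-X_t}{\eta_t}+\sum_{t\le T}(\delta_t^U-\delta_t)\,\Pi\one_{(s_t,a_t)},
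\]
where $n_T$ multiplies state by state. The first sum equals
\[
\frac{X_{T+1}}{\eta_T}-\frac{X_1}{\eta_1}-\sum_{t=2}^TX_t\big(\eta_t^{-1}-\eta_{t-1}^{-1}\big),
\]
which is $O(\log^2T)$ by Eq.~\ref{eq:flat}. By Step~4, $|\delta_t^U-\delta_t|=O(\eta_t\log t)$, so the second sum is $O(T^{1-\omega}\log T)$. Dividing by $n_T(s)\sim p(s)T$ completes the proof.
\end{proof}

\end{document}
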